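# The Exact Limit on the Stability of Takens' Embedding

Claude

*Autonomous unpublished manuscript*

## I. Introduction

Most dynamical systems are seen only through a few sensors. The theorem of Takens [1], extended to fractal attractors by Sauer, Yorke and Casdagli [2], explains why a few can be enough: the recent history of a typical sensor determines the hidden state. Much of nonlinear time-series forecasting rests on this fact.

Let the state evolve on an attractor $\mathcal A\subset\mathbb R^N$ under a map $\phi$, for instance the time-$T_s$ map of a flow. Let $h:\mathcal A\to\mathbb R^K$ describe $K$ sensors, the classical case being $K=1$. The *delay coordinate map* with $M$ delays is
$$F(x)=\big(h(x),\,h(\phi^{-1}x),\,\dots,\,h(\phi^{-M+1}x)\big)\in\mathbb R^{KM}.$$
When $F$ is one-to-one, the next reading $h(\phi x)$ is a function of the delay vector $F(x)$.

With noisy data, what matters is how sensitive that function is. Casdagli et al. [3] measured this sensitivity by a *noise amplification*, and derived asymptotic scaling laws under which it explodes for high-dimensional chaos. Later work uses related quantities to choose embedding parameters [4], or ranks observables by sums of Lyapunov exponents [5].

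A second line of work, inspired by compressed sensing, asks $F$ to preserve distances. Linear systems are treated in [6], [7]. For nonlinear systems, Yap, Eftekhari, Wakin and Rozell [8] compare $F$ with the trajectory vector $\widetilde g(x)=(x,\phi^{-1}x,\dots,\phi^{-M+1}x)$ and seek
$$1-\delta\le\frac{\|F(x)-F(y)\|^2}{\|\widetilde g(x)-\widetilde g(y)\|^2}\le1+\delta\qquad\text{for all }x\ne y\in\mathcal A.\tag{1}$$
Their theorem and its extension [9] give such bounds for random measurement functions, provided that a certain soft-rank is large. They observe that chaos works against this hypothesis. The question behind their work has thus remained open: how far can Takens' embedding be stabilized, if we may use any number of delays and any nonlinear measurement function?

In this paper we answer this question exactly for the noise amplification. Let $H$ be the largest sum of positive Lyapunov exponents. We prove that no Lipschitz scalar sensor, with any number of delays, has worst-case noise amplification below $\sqrt{e^{2H}-1}$. Our main result is that, on every attractor without periodic points, smooth sensors come arbitrarily close to this value. We also find the exact limit for every number of sensors. No condition on soft-rank, reach or hyperbolicity is needed, and the attractor may be fractal.

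## II. Main Results

Throughout, $X$ is a smooth $d$-dimensional embedded submanifold of $\mathbb R^N$ without boundary, and $\phi$ is a $C^\infty$ diffeomorphism of $X$. All norms on vectors are Euclidean. An *attractor* is a compact set $\mathcal A=\phi(\mathcal A)$ with more than one point and with a neighborhood $U$ such that every backward orbit contained in $U$ lies in $\mathcal A$. This covers a compact manifold $\mathcal A=X$, as in [8], and the maximal invariant set of any trapping region.

**Definition II.1.** Suppose $F$ is one-to-one on $\mathcal A$. Its *noise amplification* and its *expansion* are
$$\nu(h,M)=\sup_{x\ne y\in\mathcal A}\frac{\|h(\phi x)-h(\phi y)\|}{\|F(x)-F(y)\|},\qquad \Lambda(h,M)=\sup_{x\ne y\in\mathcal A}\frac{\|F(\phi x)-F(\phi y)\|}{\|F(x)-F(y)\|}.$$

By Kirszbraun's extension theorem [18], $\nu$ is the least constant for which some forecaster $P$ satisfies
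$$\|P(F(x)+e)-h(\phi x)\|\le\nu\|e\|$$
for every state $x$ and every noise vector $e$. It is a worst-case, finite-noise version of the quantity in [3]. The expansion $\Lambda$ is the Lipschitz constant of the reconstructed dynamics. Both numbers are unchanged by rescaling $h$ or by changing coordinates on the state space. The reconstructed dynamics maps $F(\mathcal A)$ onto itself, and it appends one reading and drops another. Hence
$$1\le\Lambda\le\sqrt{1+\nu^2}.\tag{2}$$

For an ergodic invariant measure $\mu$ on $\mathcal A$, let $\lambda_1(\mu)\ge\dots\ge\lambda_d(\mu)$ be the Lyapunov exponents of $\phi$ on $X$. With $s^+=\max\{s,0\}$, put
$$\lambda=\sup_\mu\lambda_1(\mu)^+,\qquad H=\sup_\mu\sum_{i=1}^d\lambda_i(\mu)^+,\qquad \beta=\max\{\lambda,\;H/K\}.$$
For one sensor, $\beta=H$.

**Theorem II.1.** *Let $\mathcal A$ be an attractor and $K\ge1$.*

*(a) If $h:\mathcal A\to\mathbb R^K$ is Lipschitz and $F$ is one-to-one on $\mathcal A$, then $\Lambda(h,M)\ge e^\beta$.*

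*(b) Suppose $\phi$ has no periodic point in $\mathcal A$, and let $\nu_0>\sqrt{e^{2\beta}-1}$. There are a smooth $h:X\to\mathbb R^K$ and an integer $M_0$ such that, for all $M\ge M_0$, the map $F$ is bi-Lipschitz on $\mathcal A$ and $\nu(h,M)\le\nu_0$.*

*Consequently, if there are no periodic points,*
$$\boxed{\ \inf_{h,M}\nu(h,M)=\sqrt{e^{2\max\{\lambda,\,H/K\}}-1},\qquad \inf_{h,M}\Lambda(h,M)=e^{\max\{\lambda,\,H/K\}},\ }$$
*whether $h$ ranges over Lipschitz or over smooth functions.*

Part (a) is proved in Appendix A and part (b) in Appendices B and C. The boxed formulas then follow from (2).

Several consequences are immediate for attractors without periodic points. The noise amplification can be made arbitrarily small if and only if no invariant measure has a positive exponent. The dimension of the attractor, which governs the number of delays in Takens' theorem, does not enter the limit. When $\lambda>0$, the value $e^\lambda$ is the best expansion available even with access to the full state, and $K$ sensors approach it exactly when $K\ge H/\lambda$. The ratio $H/\lambda$ is therefore the number of sensors beyond which delays can replace the rest at no cost in noise amplification.

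Part (a) also limits stable embeddings in the sense of [8], [9].

**Corollary II.1.** *If (1) holds for some $h$ and $M$, or holds with $\|x-y\|$ in place of $\|\widetilde g(x)-\widetilde g(y)\|$, then*
$$\sqrt{\frac{1+\delta}{1-\delta}}\ \ge\ \frac{e^{H/K}}{\operatorname{Lip}(\phi|_{\mathcal A})}.$$

*Proof.* In either case $h$ is Lipschitz and $F$ is one-to-one. The map $\phi$ expands both the state distance and the trajectory distance by at most $\operatorname{Lip}(\phi|_{\mathcal A})$. So $\Lambda\le\sqrt{(1+\delta)/(1-\delta)}\,\operatorname{Lip}(\phi|_{\mathcal A})$, and (a) applies. ∎

Some hypothesis on periodic points is needed in (b), since no scalar sensor embeds a circle of fixed points. Ours is stronger than the exclusion of short periods in [8], but it is mild for sampled flows. If a flow has no equilibrium and only countably many closed orbits on $\mathcal A$, the hypothesis holds for all but countably many $T_s$. For an arbitrary attractor, we may apply (b) to the product of $\phi$ with an irrational circle rotation, which has the same $\lambda$ and $H$. So for every attractor, including those of Lorenz and Hénon, the same limit is approached by sensors that may also depend on a rotating phase.

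The formula has relatives in control theory. For a linear plant, $e^{2H}-1$ is the signal-to-noise ratio needed for stabilization over a Gaussian channel [10]. The number $H$ also appears as restoration entropy, the data rate needed for robust state estimation over a digital channel [11], [12]. The volume argument for (a) is in the spirit of those converses. Part (b) faces different obstacles. A measurement function has no clock, a bounded function must fold the attractor, and the bound must hold at every step for every pair of states, near or far.

Our sensor reports the expanding directions in turn. It repeats each with geometrically growing gain, as in the Schalkwijk–Kailath scheme [13]. Its signals are fast oscillations under slowly varying envelopes, as in Nash's corrugations [14]. The timing comes from Krieger's markers [15], chosen with small boundaries as in [16], and the $K$ channels are shared by McNaughton's rule [17]. The central new ingredient is Lemma B.1, which moves the folds so that they cost asymptotically nothing. A smooth queue and a low-rate code then remove the need for a clock.

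## III. Example

Let $\mathcal A=X$ be the unit tangent bundle of a compact manifold of dimension $u+1$ and curvature $-1$. Let $\phi$ be the time-$T_s$ map of the geodesic flow, where $T_s$ is not a rational multiple of the length of a closed geodesic. Every ergodic measure has $u$ positive exponents, all equal to $T_s$. Theorem II.1 gives
$$\inf_{h,M}\nu(h,M)=\sqrt{e^{2T_s\max\{1,\,u/K\}}-1}.$$

Take $u=10$ and $T_s\approx1$, so that nearby states separate by a factor of about $e$ per step. With ten or more sensors the optimal noise amplification is about $2.5$. With one sensor it is about $2.2\times10^4$, however many delays are used.

Corollary II.1 shows the same effect for the conditioning. A product of $q$ copies of a system with $H>0$ has the same Lipschitz constant as one copy, while $H$ is multiplied by $q$. With a fixed number of sensors, every delay embedding of the product therefore has a condition number at least exponential in $q$.

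## IV. Conclusion

In the absence of periodic points, the best possible noise amplification of a delay reconstruction is determined by the Lyapunov exponents and the number of sensors. Three questions are left open. We do not know the exact limit for time-invariant sensors when periodic points are present. Our sensors are designed from the dynamics and oscillate rapidly, and we do not know how close simpler or random sensors can come. Finally, we have not estimated the number of delays $M_0$.

## Appendix A. Proof of Theorem II.1(a)

Write $\operatorname{Jac}$ for the product of the singular values of a linear map. We use the unstable manifold theorem of Pesin and Ruelle in the following form [19, §§4–6]. Let $\mu$ be ergodic and let $\lambda_j(\mu)>\max\{0,\lambda_{j+1}(\mu)\}$, with $\lambda_{d+1}=-\infty$. Through $\mu$-almost every $z$ there is a compact $C^1$ disc $\mathcal D$ of dimension $j$ such that every $x\in\mathcal D$ satisfies $\|\phi^{-k}x-\phi^{-k}z\|\to0$ and
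$$\tfrac1k\log\operatorname{Jac}\big(D\phi^{-k}|_{T_x\mathcal D}\big)\to-(\lambda_1+\dots+\lambda_j).\tag{3}$$
Since $\mathcal A$ is an attractor, $\mathcal D\subset\mathcal A$.

The maps $G_k=F\circ\phi^{-k}|_{\mathcal D}$ are Lipschitz. The set $G_0(\mathcal D)$ is homeomorphic to a $j$-disc, so it has positive $j$-dimensional Hausdorff measure [20, Ch. VII]. By Rademacher's theorem and the area formula [18], there is an $x\in\mathcal D$ at which every $G_k$ has a derivative $B_k$ and $\operatorname{Jac}B_0>0$.

By the definition of $\Lambda$, we have $\|B_kv\|\le\Lambda\|B_{k+1}v\|$ for all $v$. All rows of $B_k$ except the first $K$ are rows of $B_{k+1}$. So $\|B_kv\|\le\|B_{k+1}v\|$ on a subspace of codimension at most $K$. The min-max principle gives $\operatorname{Jac}B_k\le\Lambda^{\min\{j,K\}}\operatorname{Jac}B_{k+1}$. Therefore
$$0<\operatorname{Jac}B_0\le\Lambda^{k\min\{j,K\}}\operatorname{Lip}(F)^j\operatorname{Jac}\big(D\phi^{-k}|_{T_x\mathcal D}\big),$$
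and (3) yields $\lambda_1+\dots+\lambda_j\le\min\{j,K\}\log\Lambda$.

If $\lambda_1(\mu)>0$, take $j$ to be first the multiplicity of $\lambda_1$ and then the number of positive exponents. This gives $\lambda_1^+\le\log\Lambda$ and $\sum_i\lambda_i^+\le K\log\Lambda$. If $\lambda_1(\mu)\le0$, both inequalities hold by (2). Taking suprema over $\mu$ proves (a). ∎

## Appendix B. Four Lemmas

When a pair of points is understood, $\Delta f$ denotes the norm of the difference between the values of $f$ at the two points.

The first lemma magnifies the real line by a factor $\sigma$ using bounded functions. It does so at nearly the full rate $\gamma$ per function, although no pair of points ever gains more than the factor $\gamma$ in one step.

**Lemma B.1.** *Let $1<\gamma_0<\gamma$, $L=\sqrt{\gamma^2-1}$ and $0<\theta\le1$. There is $B\ge1$ with the following property. For every $\sigma\ge1$ there are smooth functions $f_1,\dots,f_\ell:\mathbb R\to[-B,B]$, with $\ell\le B+\log\sigma/\log\gamma_0$, such that for every pair of reals at distance $\tau$,*
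$$(\Delta f_i)^2\le L^2\Big(\theta\min\{\tau,1\}^2+\sum_{j<i}(\Delta f_j)^2\Big)\qquad(1\le i\le\ell),\tag{4}$$
$$\sum_{i\le\ell}(\Delta f_i)^2\ge\min\{\sigma\tau,1\}^2\qquad\text{if }\tau\le1.\tag{5}$$

*Proof.* **Step 1: sawtooth functions with moving folds.** Let $G\ge12$. For $j\ge1$, let $I_j\subset J_j$ be the closed intervals centered at $0$ with radii
$$\tfrac1{2G}+2G^{-j-1}\qquad\text{and}\qquad\tfrac1{2G}+3G^{-j-1},$$
repeated with period $2$. Then $J_{j+1}\subset I_j$, with a margin of at least $G^{-j-1}$ on each side.

Choose a smooth $2$-periodic $q_j$ with values in $[0,1]$, equal to $1$ on $I_j$ and to $0$ off $J_j$. Its mean $\bar q_j$ lies in $[\frac1{2G},\frac3{4G}]$. Define the periodic function $u_j$ by $u_j(0)=0$ and $u_j'=1-q_j/\bar q_j$. Then
$$-2G\le u_j'\le1,\qquad u_j'=1\text{ off }J_j,\qquad u_j'\le-G\text{ on }I_j.$$
With $L^1$ norms taken over one period,
$$\|u_{j+1}-u_j\|_\infty\le\|u_{j+1}'-u_j'\|_1\le\frac{2\|q_{j+1}-q_j\|_1}{\bar q_j}\le24G^{-j}.$$
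Put $w_{-1}(t)=2G\cos\pi t$, $w_0(t)=2G\sin\pi t$, and $w_j=2G^ju_j$ for $j\ge1$. The last estimate gives
$$\Delta w_{j+1}\le G\,\Delta w_j+96G\qquad(j\ge1).\tag{6}$$

Fix $s<t$ with $t-s=\tau$, and write $\Delta_j^*=\max_{i\le j}\Delta w_i$. If $j\ge1$ and $2G^j\tau\le1$, then one of the following holds.

1. The interval $[s,t]$ misses $J_{j+1}$, and $\Delta w_{j+1}=2G^{j+1}\tau$.
2. The interval $[s,t]$ meets $J_{j+1}$, and $\Delta w_j\ge\min\{2G^{j+1}\tau,1\}$.

The first assertion is clear, and so is the second when $[s,t]\subset I_j$. Otherwise $[s,t]$ crosses the margin, so it contains a subinterval of $I_j$ of length $G^{-j-1}$. Then $u_j(s)-u_j(t)\ge G^{-j}-\tau\ge G^{-j}/2$, that is, $\Delta w_j\ge1$.

We claim that for $j\ge1$,
$$\Delta_j^*\ge\min\{2G^j\tau,1\}\qquad\text{if }\tau\le1,\tag{7}$$
$$\Delta w_{j+1}\le97G\max\{\Delta_j^*,\min\{\tau,1\}\}\qquad\text{for all }\tau.\tag{8}$$
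For $j=1$, the functions $w_{-1}$ and $w_0$ give (7). Assume (7) for $j$. If $2G^j\tau>1$, then $\Delta_j^*\ge1$ already. Otherwise either alternative above gives (7) for $j+1$.

If the maximum in (8) is at least $1$, then (8) follows from (6). If not, then $\tau<1$, and (7) gives $2G^j\tau\le\Delta_j^*<1$. In alternative 1, $\Delta w_{j+1}\le G\Delta_j^*$. In alternative 2, $\Delta_j^*\ge2G^{j+1}\tau$, so $\Delta w_{j+1}\le4G^{j+2}\tau\le2G\Delta_j^*$. This proves (8).

The first three functions $w_{-1},w_0,w_1$ satisfy $\Delta w_j\le4G^2\min\{\tau,1\}$ directly.

**Step 2: ramps.** For an integer $m\ge1$, we build a list by replacing each $w$ in the sequence $w_{-1},\dots,w_m$ with
$$\gamma^{-p}w,\ \gamma^{-p+1}w,\ \dots,\ w,$$
for a suitable $p\ge0$. Let $e$ be the bracket in (4) just before this ramp begins. By Step 1, $\Delta w\le c\sqrt e$ for all pairs, where $c=4G^2/\sqrt\theta$ for the first three functions and $c=97G/\sqrt\theta$ for the others. Take the least $p\ge0$ with $c\gamma^{-p}\le L$.

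The first member of the ramp has an increment $\xi$ with $\xi^2\le L^2e$. For $0\le i\le p$,
$$\gamma^{2i}\xi^2=\xi^2+L^2\sum_{k=0}^{i-1}\gamma^{2k}\xi^2\le L^2\Big(e+\sum_{k=0}^{i-1}\gamma^{2k}\xi^2\Big).$$
So the list satisfies (4). By (7) it satisfies (5) with $\sigma=\Gamma:=G^m$.

Its length is at most $(m+5)\log G/\log\gamma+C(m+2)$, where $C$ depends only on $\gamma$ and $\theta$. Fix $m$ with $(m+5)/\log\gamma<m/\log\gamma_0$. Then fix $G$ so large that the length is at most $\log\Gamma/\log\gamma_0$.

**Step 3: concatenation.** Concatenate copies of this list evaluated at $t,\Gamma t,\dots,\Gamma^kt$, where $k=\lfloor\log\sigma/\log\Gamma\rfloor$. If $\tau\le1$, the squared increments of the first $i\ge1$ copies sum to at least $\min\{\Gamma^i\tau,1\}^2$. Indeed, the $i$-th copy supplies this when $\Gamma^{i-1}\tau\le1$, and otherwise the earlier copies have supplied $1$ by induction. This proves (5).

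It also shows that the bracket in (4) is at least $\theta\min\{\Gamma^i\tau,1\}^2$ when the copy evaluated at $\Gamma^it$ begins. For $\tau>1$ this is trivially true. Hence (4) for the concatenation follows from (4) for each copy. The amplitudes do not depend on $\sigma$, and the length is at most $(\log\sigma+\log\Gamma)/\log\gamma_0$. ∎

The next lemma is a random code that detects separation over an exponentially wide range of scales.

**Lemma B.2.** *Let $\varepsilon>0$ and $b\ge2$. There is $c>0$ such that, for all large $n$, there are at most $\varepsilon n$ smooth functions $g_i:\mathbb R^N\to[-1,1]$, each $2\pi\sqrt N$-Lipschitz, with*
$$\sum_i|g_i(x)-g_i(y)|^2\ge cn\qquad\text{whenever }1\le\|x-y\|\le b^{2n}.$$

*Proof.* Draw $q=\lfloor\varepsilon n/(2N)\rfloor$ independent frequencies $\omega_j$ uniformly from $[0,2\pi]$. For $t\ge1$ and $0<\kappa<1$, the event $|e^{\mathrm i\omega_jt}-1|\le\kappa$ has probability at most $\kappa$. So it occurs for at least half the indices with probability at most $(2\sqrt\kappa)^q$.

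Fix $\kappa$ with $(2\sqrt\kappa)^{\varepsilon/(2N)}<b^{-2}$. Take a union bound over a grid of spacing $\kappa/(4\pi)$ in $[1,\sqrt Nb^{2n}]$. For large $n$ we obtain frequencies such that every $t$ in this interval has $|e^{\mathrm i\omega_jt}-1|\ge\kappa/2$ for at least $q/2$ indices.

Use the functions $\cos(\omega_j\sqrt Nx^{(l)})$ and $\sin(\omega_j\sqrt Nx^{(l)})$, where $x^{(1)},\dots,x^{(N)}$ are the coordinates of $x$. For some $l$, the number $\sqrt N|x^{(l)}-y^{(l)}|$ lies in the interval. The sum is then at least $q\kappa^2/8$. ∎

The third lemma bounds the volume of the trajectory metric.

**Lemma B.3.** *For $z\in\mathcal A$, let $\sigma_1^2\ge\dots\ge\sigma_d^2\ge1$ be the eigenvalues of the form $Q_{z,n}(v)=\sum_{k=0}^n\|D\phi^k(z)v\|^2$ on $T_zX$. Uniformly in $z$,*
$$\log\sigma_1\le\lambda n+o(n),\qquad\sum_i\log\sigma_i\le Hn+o(n).$$

*Proof.* For a subadditive sequence of continuous functions on a compact system, the growth rate of the maxima equals the supremum of the growth rates over ergodic measures [21]. Hence the singular values $s_1\ge\dots\ge s_d$ of $D\phi^m$ satisfy $\log^+s_1\le\lambda m+o(m)$ and $\sum_i\log^+s_i\le Hm+o(m)$, uniformly on $\mathcal A$. The first claim follows.

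For the second, fix $m$. Let $A_j=D\phi^{jm}(z)^*D\phi^{jm}(z)$ and $S_j=A_0+\dots+A_j$. Since $S_j\succeq A_j$,
$$\frac{\det S_{j+1}}{\det S_j}=\det(I+S_j^{-1}A_{j+1})\le\det(I+A_j^{-1}A_{j+1})=\prod_i(1+s_i^2)\le2^de^{2Hm+o(m)},$$
where the $s_i$ are evaluated at $\phi^{jm}z$. Also $Q_{z,n}\preceq C(m)S_{\lfloor n/m\rfloor}$. Take determinants, let $n\to\infty$, and then let $m\to\infty$. ∎

The last lemma collects standard general position facts; compare [2], [16]. Call $Y\subset\mathcal A$ *tame* if its boundary in $\mathcal A$ meets each orbit in a uniformly bounded number of points. Tame sets are closed under finite unions, complements and $\phi^{\pm1}$.

**Lemma B.4.** *Suppose $\mathcal A$ contains no periodic point.*

*(i) Every point of $\mathcal A$ has arbitrarily small tame open neighborhoods in $\mathcal A$.*

*(ii) For every smooth $f:X\to\mathbb R$ there are polynomials $p$ of degree at most $4d+1$, with arbitrarily small coefficients, such that the delay map of $f+p$ with $2d+1$ delays is bi-Lipschitz on $\mathcal A$.*

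*Proof.* Let $p$ range over polynomials of degree at most $4d+1$. These interpolate arbitrary values at $4d+2$ points, and arbitrary first derivatives at $2d+1$ points. We use the following consequence of Sard's theorem. Suppose $\Phi(y,p)\in\mathbb R^k$ is smooth and affine in $p$, and $y$ ranges over a manifold of dimension less than $k$. Then for almost every $p$, the map $\Phi(\cdot,p)$ has no zero in the open set of $y$ for which $\Phi(y,\cdot)$ is onto.

For (i), let $f(x)=\|x-z\|^2-r^2$. Apply this principle to $\big((f+p)(\phi^{k_i}x)\big)_{i=0}^d$ for each of the countably many tuples $k_0<\dots<k_d$. For almost every $p$, the function $f+p$ vanishes at most $d$ times on each orbit in $\mathcal A$. Take $\{f+p<0\}\cap\mathcal A$ with $p$ small.

For (ii), apply the principle to the difference of the delay vectors of $x\ne y$. For $x,y\in\mathcal A$, the edges $\{\phi^{-j}x,\phi^{-j}y\}$, $0\le j\le2d$, form disjoint paths, because no point is periodic. So the $2d+1$ differences can be prescribed freely. Apply the principle also to the derivative of the delay map on the unit tangent bundle. For almost every $p$, the delay map is then one-to-one on $\mathcal A$ and is an immersion of $X$ at each point of $\mathcal A$. By compactness it is bi-Lipschitz on $\mathcal A$. ∎

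## Appendix C. Proof of Theorem II.1(b)

We write $x_t=\phi^tx$. Let $b\ge2$ be a Lipschitz constant for both $\phi$ and $\phi^{-1}$ on $\mathcal A$.

Choose $e^\beta<\gamma_0<\gamma$, $\theta\in(0,1]$ and $\varepsilon\in(0,\frac14)$ such that, with $L=\sqrt{\gamma^2-1}$,
$$L(1+2\sqrt{K\theta})<\nu_0,\qquad\beta<(1-4\varepsilon)\log\gamma_0.\tag{9}$$
Take $B$ from Lemma B.1 and put $R=(2\sqrt KB+1)/L$. The remaining choices are made in this order: a block length $n$, a schedule, two scales $\eta$ and $a$, a perturbation $p$, and finally $M_0$.

### 1. Markers

Let $n$ be large, as specified in Step 2. Let $\Pi_z$ be the orthogonal projection onto $T_zX$. By compactness and the invertibility of $D\phi$, there is $r_*>0$ such that
$$\|x_k-y_k\|\le2\|D\phi^k(z)\Pi_z(x-y)\|\qquad(0\le k\le2n)\tag{10}$$
whenever $x,y,z\in\mathcal A$ and $x,y$ lie within $r_*$ of $z$.

By Lemma B.4(i), cover $\mathcal A$ by finitely many tame sets $O_i$ with $O_i\cap\phi^kO_i=\emptyset$ for $0<k<n$. Start with $Y=\emptyset$, and for each $i$ in turn add to $Y$ the set $O_i\setminus\bigcup_{|k|<n}\phi^kY$. The final set $Y$ is tame. Visits of an orbit to $Y$ are at least $n$ steps apart, and every time is fewer than $n$ steps from a visit. We call the visit times *markers*. The gaps between consecutive markers lie in $[n,2n)$.

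Partition $Y$ into finitely many nonempty tame cells $Y_\alpha$, indexed by integers, each of diameter at most $r_*/2$ and with constant return time $n_\alpha$ to $Y$. Pick $z_\alpha\in Y_\alpha$.

### 2. Packets

Let $\eta>0$ and $0<a\le\min\{r_*/2,\ \eta/(\pi\sqrt N)\}$. To each cell we attach a *packet*, which is a list of smooth functions $v_{\alpha,1},\dots,v_{\alpha,\ell_\alpha}:\mathbb R^N\to\mathbb R^K$. Its length will not depend on $a$ or $\eta$, and it will have the following properties for every pair $x,y$.

- **(P1)** $\ell_\alpha\le(1-2\varepsilon)n_\alpha$, and $\|v_{\alpha,i}\|\le\sqrt KBa$ everywhere.
- **(P2)** $(\Delta v_{\alpha,i})^2\le L^2\big(K\theta\min\{\|x-y\|,a\}^2+\sum_{j<i}(\Delta v_{\alpha,j})^2\big)$.
- **(P3)** If $x\in Y_\alpha$, $y\in\mathcal A$ and $\|x-y\|\le a$, then $\sum_i(\Delta v_{\alpha,i})^2\ge\min\{\|x_k-y_k\|,a\}^2$ for $0\le k\le n_\alpha$.
- **(P4)** If $\eta\le\|x-y\|\le b^{2n}\eta$, then $\sum_i(\Delta v_{\alpha,i})^2\ge(R+1)^2a^2$.

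Diagonalize $Q_{z_\alpha,n_\alpha}(v)=\sum_l\sigma_l^2\langle e_l,v\rangle^2$ in an orthonormal basis of $T_{z_\alpha}X$. For each $l$, take the functions $f_i$ of Lemma B.1 with $\sigma=2\sigma_l$, and form the list of functions
$$x\mapsto a\,f_i(\langle e_l,x\rangle/a).$$
Call its length $m_l$. Write the $d$ lists one after another, row by row, into an array with $K$ rows and
$$\max\Big\{\max_lm_l,\ \Big\lceil\sum_lm_l/K\Big\rceil\Big\}$$
columns, and fill the unused places with zeros. No list meets a column twice. Rearrange each list among its own places so that its order agrees with the order of the columns.

These columns form the first part of the packet. By Lemma B.3 and (9), for large $n$ their number is at most
$$\beta n_\alpha/\log\gamma_0+o(n)\le(1-3\varepsilon)n_\alpha.$$
Summing (4) over the at most $K$ distinct lists in a column gives (P2) for these columns. For $x,y$ as in (P3), inequality (5) gives
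$$\sum_i(\Delta v_{\alpha,i})^2\ge\sum_l\min\{2\sigma_l|\langle e_l,x-y\rangle|,\,a\}^2\ge\min\big\{4Q_{z_\alpha,n_\alpha}(\Pi_{z_\alpha}(x-y)),\,a^2\big\}.$$
Together with (10), this proves (P3).

Now put $\xi=\min\{1,L\sqrt\theta/2\}$. For each $g_i$ from Lemma B.2, append the function $(\xi a\,g_i(x/\eta),0,\dots,0)$ to the packet. By the bound on $a$, its increment is at most $2\xi\min\{\|x-y\|,a\}$, so (P2) holds for it too. There are at most $\varepsilon n$ such functions, so (P1) holds. Finally, (P4) holds once $\xi^2cn\ge(R+1)^2$. We fix $n$ large enough for all of these requirements, none of which involves the cells, $a$ or $\eta$.

### 3. A smooth schedule

We want to transmit packet $\alpha$ whenever the orbit visits $Y_\alpha$. Smoothness forces us to transmit weakened copies after near misses as well, so we must make room for them.

The compact set $Z=\bigcup_\alpha\partial Y_\alpha$ meets each orbit at most $n_Z$ times, for some $n_Z$. Choose an integer $T$ with
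$$(1-\varepsilon)(T+2n)+2n_Z\sum_\alpha\ell_\alpha\le T.$$
By compactness, $Z$ has an open neighborhood $V$ in $\mathcal A$ that every orbit segment of length $T$ meets at most $n_Z$ times. The set $Y_\alpha\cup V$ is open in $\mathcal A$ and contains $\overline{Y_\alpha}$. So there are smooth $\chi_\alpha,\psi_\alpha:X\to[0,1]$ with
$$\chi_\alpha=1\text{ on }Y_\alpha,\qquad\psi_\alpha=1\text{ where }\chi_\alpha>0,\qquad\psi_\alpha=0\text{ on }\mathcal A\setminus(Y_\alpha\cup V).$$

Define the load $\Psi=(1+\varepsilon)\sum_\alpha\ell_\alpha\psi_\alpha$. Consider its sum over $T$ consecutive points of an orbit in $\mathcal A$. By (P1), visits to the cells contribute at most $(1-\varepsilon)(T+2n)$. Visits to $V$ add at most $2n_Z\sum_\alpha\ell_\alpha$. So the sum is at most $T$.

The backlog
$$W=\frac1T\sum_{j=0}^{T-1}\sum_{i=1}^j\Psi\circ\phi^{-i}$$
is smooth, bounded and nonnegative. On $\mathcal A$ it satisfies
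$$W\circ\phi-W=\Psi-\frac1T\sum_{j=0}^{T-1}\Psi\circ\phi^{-j}\ge\Psi-1.\tag{11}$$

For $1\le i\le\ell_\alpha$ put
$$s_{\alpha,i}=W+(1+\varepsilon)\Big(i-1+\sum_{\alpha'<\alpha}\ell_{\alpha'}\psi_{\alpha'}\Big).$$
Given $x\in\mathcal A$, each triple $(t,\alpha,i)$ with $\chi_\alpha(x_t)>0$ has a *slot*. This is the open interval of length $1+\varepsilon$ with left endpoint $t+s_{\alpha,i}(x_t)$.

The slots with a given $t$ are disjoint, and they lie between $t+W(x_t)$ and $t+W(x_t)+\Psi(x_t)$. By (11), the latter number is at most $t+1+W(x_{t+1})$. Hence all slots of $x$ are disjoint, and they occur in the lexicographic order of $(t,\alpha,i)$. There is an integer $D$, independent of $x$, such that the slot of $(t,\alpha,i)$ lies in $(t,t+D)$.

### 4. The measurement function

Choose a smooth $\omega:\mathbb R\to[0,1]$ supported in $(0,1+\varepsilon)$ and equal to $1$ on a closed interval of length $1$. Define
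$$h_0(x)=\sum_{j=1}^D\sum_{\alpha,i}\chi_\alpha(x_{-j})\,\omega\big(j-s_{\alpha,i}(x_{-j})\big)\,v_{\alpha,i}(x_{-j}).\tag{12}$$
This function is smooth. At a point of $\mathcal A$, at most one of its scalar coefficients is nonzero.

By Lemma B.4(ii), add to the first component of $h_0$ a polynomial $p$, with $|p|\le a/2$ and $\operatorname{Lip}(p)\le a$ on $\mathcal A$, so that the resulting function $h$ has a bi-Lipschitz delay map with $2d+1$ delays. Then $F$ is bi-Lipschitz on $\mathcal A$ for all $M\ge2d+1$.

Fix $x\ne y\in\mathcal A$. From now on, markers and slots are those of $x$. Write
$$r_t=\|x_t-y_t\|,\qquad\rho_t=\min\{r_t,a\},\qquad\delta_k=h(x_k)-h(y_k),\qquad E=\Big(\sum_{k=-M}^{-1}\|\delta_k\|^2\Big)^{1/2}.$$
Since $E=\|F(x_{-1})-F(y_{-1})\|$, our task is to show that $\|\delta_0\|\le\nu_0E$.

The scalar coefficients in (12) are Lipschitz on $\mathcal A$ and do not depend on $a$ or $\eta$. We replace the coefficients at $y_k$ by those at $x_k$ and use (P1). This gives
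$$\delta_k=\chi_\alpha(x_t)\,\omega\big(k-t-s_{\alpha,i}(x_t)\big)\big[v_{\alpha,i}(x_t)-v_{\alpha,i}(y_t)\big]+\mathrm{err}_k,\qquad\|\mathrm{err}_k\|\le C_1ar_k,\tag{13}$$
when $k$ lies in the slot of $(t,\alpha,i)$. When $k$ lies in no slot, the first term is absent. The constant $C_1$ does not depend on $a$, $\eta$, $M$, $x$ or $y$.

Every slot contains an integer $k$ at which the factor $\omega$ equals $1$, and there $r_k\le b^Dr_t$. Put $C=C_1b^D\sqrt{2n}$. Suppose $t\ge-M$ and the slots of $(t,\alpha,j)$ for $j\le i$ lie in $(-\infty,0)$. Then (13) and the triangle inequality give
$$\chi_\alpha(x_t)\Big(\sum_{j\le i}\|v_{\alpha,j}(x_t)-v_{\alpha,j}(y_t)\|^2\Big)^{1/2}\le E+Car_t.\tag{14}$$

By (9), we may fix $\eta$ so small that $\zeta:=Cb^{D+2n}\eta$ satisfies
$$\zeta\le\tfrac12,\qquad L(1+2\sqrt{K\theta})+2\zeta(L+1)\le\nu_0.\tag{15}$$
Then fix $a$ as in Step 2, so that $a\le\eta$, and fix $p$.

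### 5. The estimate

By (P1) and the bound on $p$, we have $\|\delta_0\|\le(2\sqrt KB+1)a=LRa$. So we are done if $E\ge Ra$. Assume from now on that $E<Ra$.

*The two orbits were once very close.* The bi-Lipschitz property gives $c_0>0$, independent of the pair, with $\sum_{j=0}^{2d}\|\delta_{t-j}\|^2\ge c_0r_t^2$ for all $t$. If every marker in $[-M,-D-1]$ had $r_t\ge a$, summing over markers would give
$$E^2\ge\frac{c_0a^2}{2d+1}\Big(\frac{M-D-2d}{2n}-1\Big).$$
Fix $M_0$ so that the right side exceeds $R^2a^2$ for all $M\ge M_0$. For such $M$, there is a marker $t_0\in[-M,-D-1]$ with $r_{t_0}<a$.

*They are still close.* Suppose some marker in $[t_0,-D]$ has $r_t\ge\eta$, and let $t$ be the first one. Then $t\ne t_0$, and comparison with the previous marker gives $\eta\le r_t\le b^{2n}\eta$. The packet of the cell containing $x_t$ has weight $\chi_\alpha(x_t)=1$, and its slots precede time $0$. By (P4), (14) and (15),
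$$E\ge(R+1)a-\zeta a\ge Ra,$$
a contradiction. In particular, the last marker in $[t_0,-D]$ has $r_t<\eta$. So $r_t\le b^{D+2n}\eta$ for $-D\le t\le0$. Since $ar_t=\max\{a,r_t\}\rho_t$, we obtain
$$Car_t\le\zeta\rho_t\qquad(-D\le t\le0).\tag{16}$$

*Earlier packets have resolved their separation.* If time $0$ lies in a slot, let it be the slot of $(t,\alpha,i)$. Otherwise put $t=-D$. In both cases $-D\le t<0$, and every slot whose first index is smaller than $t$ precedes time $0$. We claim that
$$\rho_t\le2E.\tag{17}$$

Let $t'$ be the last marker in $[t_0,t)$ with $r_{t'}\le a$. Let $t''$ be the smaller of $t$ and the marker following $t'$. Either $t''=t$ or $r_{t''}>a$, so $\rho_{t''}\ge\rho_t$. Apply (P3) to $x_{t'},y_{t'}$ with $k=0$ and with $k=t''-t'$. By (14) and $Ca\le\frac12$,
$$E\ge\max\{\rho_{t'},\rho_{t''}\}-Ca\rho_{t'}\ge\tfrac12\rho_{t''}\ge\tfrac12\rho_t.$$
This proves (17).

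*The new reading is controlled.* By (13), (16) and (17),
$$\|\mathrm{err}_0\|\le Car_t\le2\zeta E.$$
If time $0$ lies in no slot, this already gives $\|\delta_0\|\le\nu_0E$. Otherwise, use (P2) and then apply (14) to the first $i-1$ members of the current packet:
$$\chi_\alpha(x_t)\|v_{\alpha,i}(x_t)-v_{\alpha,i}(y_t)\|\le L\big(\sqrt{K\theta}\,\rho_t+E+Car_t\big)\le L\big(1+2\sqrt{K\theta}+2\zeta\big)E.$$
Adding the error term and using (15), we conclude that $\|\delta_0\|\le\nu_0E$. ∎
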